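# Short Proofs for Advice Querying under Budget Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Benomar and Perchet (NeurIPS 2023) studied online algorithms that may request only a few predictions. We give short, self-contained proofs of their two principal guarantees, for the secretary problem and for non-clairvoyant scheduling, and of their three other theorems. The secretary guarantee reduces to one estimate on the classical threshold rule. It holds for every number of applicants after a necessary correction to the rounding. The scheduling guarantee follows directly from a formula for each completion time. One more inequality improves the ratio of the same algorithm from $2-\frac{B(B-1)}{N(N-1)}$ to $2-\frac BN$, the value observed in the original experiments.

## 1 Introduction

Learning-augmented algorithms use predictions to improve on worst-case guarantees [11]. When predictions are expensive, the algorithm must also choose when to ask for them. Benomar and Perchet [1] examined this choice for three problems.

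**Ski-rental** A skier pays 1 per day to rent, or $b>1$ once to buy, without knowing the length $x$ of the season. The offline optimum is $\min\{x,b\}$. One prediction is available, and its accuracy depends on when it is requested.

**Secretary problem** $N$ applicants with distinct values arrive in uniformly random order, and the algorithm succeeds if it stops on the best one. Up to $B$ times, it may ask whether a better applicant is still to come.

**Job scheduling** $N$ jobs of unknown sizes share one machine, with preemption, and the cost is the sum of their completion times. The algorithm may query the sizes of $B$ jobs.

### 1.1 Organization and contributions

The paper [1] does not designate one main theorem. We regard its Theorem 3.1 (secretary) and Theorem 4.3 (scheduling) as the main results, and we prove all five of its theorems. The proofs are in Appendices A to C and rely on no cited result.

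Section 2 treats ski-rental [1, Theorem 2.4]. Two cases replace a general reduction and the consistency and robustness bounds imported from [11].

Section 3 treats the secretary problem [1, Theorems 3.1 and 3.2]. The original proof computes the joint law of the first query time and its answer, estimates two series, optimizes a threshold, and quotes the $1/e$ bound as its base case. We compute only the probability that the first query finds the best applicant, and obtain the probability of a restart by subtraction. The same step covers the base case. We also show that the printed Theorem 3.1 fails on short inputs because its threshold is rounded up. We prove it for every $N$ with the threshold rounded down, and for all large $N$ with the printed rounding.

Section 4 treats scheduling [1, Theorems 4.1 and 4.3]. The original upper bound expands the cost into pairwise delays, splits them into four blocks, computes the law of the minimum of two sampled sizes, and recombines the blocks. We replace these steps by a formula for the completion time of one job. The formula also gives the stronger ratio $2-B/N$.

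### 1.2 Related work

The models and algorithms are those of [1], which contains the only earlier proofs of the two main results that we know.

For the secretary problem, we keep the induction on the budget from [1]. The formula for the success probability of a threshold rule is classical [6], and Bruss [4] proved a uniform $1/e$ bound for the related odds rule. Optimal strategies with several choices or queries are studied in [6, 7, 8], and with faulty answers in [10]. These strategies differ from the restarting algorithm considered here.

For scheduling, round-robin and the use of exponential sizes in lower bounds are analyzed in [9]. Benomar and Perchet [2] later reached the ratio $2-B/N$, and slightly less for finite $N$, with two other algorithms, CRRR and Switch. Those analyses use pairwise delays and do not cover the algorithm of [1]. The comparison of that algorithm with round-robin already appears in [1], and describing round-robin by its level is standard (see [3]). Our proof of the stronger ratio counts sets of sizes $B$ and $B+1$, as in the sampling lemma of Gärtner and Welzl [5].

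## 2 Ski-rental with one delayed prediction

The algorithm rents for $t$ days, then asks whether $x-t\ge b$. The answer is correct with probability $p_t\ge 1/2$. Put $\lambda=\sqrt{(1-p_t)/p_t}$, and let $\theta=\lambda$ if the answer is yes and $\theta=1/\lambda$ otherwise. The algorithm buys at the start of day $t+\lceil\theta b\rceil$ if the season lasts that long. For $p_t=1$, this means buying at once after a yes and never after a no.

**Theorem 2.1** ([1, Theorem 2.4]). *This algorithm has competitive ratio at most $1+t/b+2\sqrt{p_t(1-p_t)}$.*

## 3 Secretary problem with a budget of B queries

A *record* is an applicant better than all earlier ones. For $0\le q<1$, define
$$\rho(q)=\exp\Big(-\frac1{1-q}\Big),\qquad f(q)=q+(1-q)\rho(q).$$
Set $q_{-1}=0$, and for $B\ge0$ set $r_B=\rho(q_{B-1})$ and $q_B=f(q_{B-1})$.

**AdaThresh**, with budget $B$ and $N$ applicants, proceeds as follows.

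1. Reject the first $\lfloor r_BN\rfloor$ applicants and wait for the next record.
2. If $B=0$, select this record. Otherwise query the oracle, and select the record if the oracle says that nobody better remains.
3. If the oracle says that someone better remains, forget the past and restart on the remaining applicants with budget $B-1$.

The analysis needs one estimate, which involves no oracle.

**Lemma 3.1.** *Let $0<r<1$ and $k=\lfloor rN\rfloor$. The probability $P$ that the best applicant is the first record after position $k$ satisfies*
$$P\ \ge\ r+\frac kN\Big(\ln\frac1r-1\Big).$$

The algorithm loses in the first $k$ positions with probability $k/N$, wins at its first attempt with probability $P$, and otherwise restarts. For $r=r_B$ the terms in $k$ cancel, so no rounding error remains.

**Theorem 3.2** ([1, Theorem 3.1]). *With an error-free oracle, AdaThresh succeeds with probability at least $q_B$, for all $B\ge0$ and $N\ge1$.*

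**Imperfect answers** Suppose that each answer is correct with probability $p$, independently of the arrival order and of the correctness of the other answers. The induction step then loses a factor $p$.

**Theorem 3.3** ([1, Theorem 3.2]). *Let $p\ge p_0=\big(1+(e-1)e^{-e/(e-1)}\big)^{-1}$, and define $q_0(p)=1/e$ and $q_B(p)=pf(q_{B-1}(p))$. There is an algorithm with budget $B$ that succeeds with probability at least $q_B(p)$ for every $N$. Moreover,*
$$\lim_{B\to\infty}q_B(p)=1-\frac1{1+W\big(\frac p{e(1-p)}\big)},$$
*where $W$ is the inverse of $u\mapsto ue^u$ on $(0,\infty)$ and the right side means $1$ for $p=1$. Success probability at least $1/e$ is achieved for every $p\in[1/2,1]$.*

**Rounding** The pseudocode in [1] rejects $\lceil r_BN\rceil$ applicants. It always rejects the first one, so it succeeds with probability at most $1-1/N$. The bound $q_B$ therefore fails for $N=1$. Since $q_B\to1$, it also fails for each fixed $N$ once $B$ is large. A statement for all $N$ thus requires a correction, but the printed algorithm does satisfy the bound on long inputs.

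**Proposition 3.4.** *For each $B$, the version of AdaThresh that rounds up succeeds with probability at least $q_B$ for all sufficiently large $N$, given an error-free oracle.*

## 4 Preemptive scheduling with B queried sizes

Number the jobs so that $0<x_1\le\dots\le x_N$. The offline optimum runs them in this order and completes job $i$ at time $C_i^*=\sum_{j\le i}x_j$. Hence
$$\mathsf{OPT}=\sum_iC_i^*=\sum_i(N-i+1)x_i.\tag{1}$$
Round-robin (RR) shares the machine equally among the unfinished jobs.

### 4.1 A sublinear budget does not help

**Theorem 4.1** ([1, Theorem 4.1], with an explicit bound). *Every deterministic or randomized algorithm making at most $B\le N$ adaptive queries has ratio at least $\frac{2(N-B)^2}{N(N+3)}$ on $N$ jobs. In particular, its competitive ratio is at least $2$ if $B=o(N)$.*

### 4.2 Completion times under simulated round-robin

We write PAR for the parallel algorithm of [1] with its simulated round-robin rule. It queries a uniformly random set $I$ of $B$ jobs. At each moment, it gives $I$ the total rate that RR would give it, and spends that rate on the shortest unfinished job of $I$. The remaining rate is shared equally among the unfinished jobs outside $I$. Ties do not affect the cost, so we break them by index.

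Let $C_i(I)$ be the completion time of job $i$. We compute it using the *level* of RR, that is, the work received by each job that RR has not yet finished.

**Lemma 4.2.** *If $i\notin I$, then $C_i(I)=C_i^*+(N-i)x_i$. If $i\in I$, there is a level $\ell_i(I)\le x_i$ such that*
$$\sum_{j\in I}\min\{x_j,\ell_i(I)\}=\sum_{j\in I,\,j\le i}x_j,\tag{2}$$
$$C_i(I)=\sum_{j\in I,\,j\le i}x_j+\sum_{j\notin I}\min\{x_j,\ell_i(I)\}.\tag{3}$$

### 4.3 Competitive ratio

The original guarantee needs only (3) and $\ell_i(I)\le x_i$.

**Theorem 4.3** ([1, Theorem 4.3]). *For $N\ge2$ and $0\le B\le N$, PAR is $\big(2-\frac{B(B-1)}{N(N-1)}\big)$-competitive.*

Using (2) as well proves, for all instances, the bound observed on benchmarks in [1, Section 5].

**Theorem 4.4.** *For $0\le B\le N$, PAR is $\big(2-\frac BN\big)$-competitive.*

This is nearly exact. With unit sizes and $B\ge1$, the $k$-th queried job finishes at time $kN/B$ and the unqueried jobs finish at time $N$. The ratio is then $2-\frac{B+1}{N+1}$, within $\frac1{N+1}$ of the bound.

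## 5 Conclusion

The two main guarantees of [1] each rest on one quantity: the chance that the first attempt succeeds, and the level at which a queried job finishes. Working with these quantities shortens the proofs, makes the secretary bound valid for every input size, and shows that the original scheduling algorithm already gains linearly from its budget.

# Proofs

## A Ski-rental with one delayed prediction

### A.1 Proof of Theorem 2.1

Put $y=\max\{x-t,0\}$. Assume first that $p_t<1$, and let $c=p_t\lambda+(1-p_t)/\lambda=2\sqrt{p_t(1-p_t)}$.

If $y\ge b$, then $\mathsf{OPT}=b$, the cost is at most $t+\theta b+b$, and $\mathbf E[\theta]=c$.

If $y<b$, the rent is at most $x\le(1+t/b)\mathsf{OPT}$. A purchase occurs only if $\theta b\le y$, so it adds at most $y/\theta\le\mathsf{OPT}/\theta$. In this case $\mathbf E[1/\theta]=c$.

Both cases give the ratio $1+t/b+c$. If $p_t=1$, the two costs are $t+b$ and $x$, which gives the ratio $1+t/b$. ∎

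## B Secretary problem with a budget of B queries

### B.1 Proof of Lemma 3.1

If the best applicant is at position $k+1$, it is the first record after $k$. If it is at position $j+1>k+1$, this happens exactly when the best of the first $j$ applicants is among the first $k$, which has probability $k/j$. Thus
$$NP=1+\sum_{j=k+1}^{N-1}\frac kj.\tag{4}$$
Bounding $k/u$ by $1$ on $[rN,k+1]$ and by $k/j$ on $[j,j+1]$ gives
$$k\ln\frac1r=\int_{rN}^N\frac ku\,du\le(k+1-rN)+(NP-1).$$
Divide by $N$ and rearrange. ∎

### B.2 Proof of Theorem 3.2

We use induction on $B$, for all $N$ at once. Write $q=q_{B-1}$, $r=\rho(q)$ and $k=\lfloor rN\rfloor$, and let $\tau$ be the position of the first record after $k$, if there is one.

The best applicant is among the first $k$ with probability $k/N$, at $\tau$ with probability $P$, and after $\tau$ otherwise. In the last case the algorithm succeeds with conditional probability at least $q$. This is trivial for $B=0$, where $q=0$. For $B\ge1$, the event "$\tau=t$ and the best applicant comes after $t$" is invariant under permuting the positions after $t$. The restart therefore sees a uniformly random order containing the best applicant, and the induction hypothesis applies.

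Since $\ln\frac1r-1=\frac q{1-q}$, Lemma 3.1 gives $(1-q)P-qk/N\ge(1-q)r$. The success probability is therefore at least
$$P+q\Big(1-\frac kN-P\Big)\ \ge\ q+(1-q)r\ =\ f(q),\tag{5}$$
which is $q_B$. ∎

### B.3 Proof of Theorem 3.3

If $p<p_0$, run AdaThresh with budget $0$, which achieves $1/e$ by Theorem 3.2. Otherwise run it with $r_0=1/e$ and $r_B=\rho(q_{B-1}(p))$. For $B\ge1$, condition on the event, of probability $p$, that the oracle answers its first query correctly if asked. This changes neither the law of the order nor that of later errors, so (5) applies with $q=q_{B-1}(p)$. By induction, the success probability is at least $pf(q)=q_B(p)$.

With $u=1/(1-q)$, we have $f'(q)=1-(1+u)e^{-u}>0$. The condition $p\ge p_0$ says exactly that $q_1(p)\ge q_0(p)$. Hence $q_B(p)$ is nondecreasing and converges to some $z\in[1/e,p]$.

If $p=1$, then $z=1$, because $f(q)>q$ on $[0,1)$. If $p<1$, then $z=pf(z)$. With $w=z/(1-z)$, this reads $(1-p)w=pe^{-1-w}$. So $w=W\big(\frac p{e(1-p)}\big)$ and $z=1-\frac1{1+w}$. ∎

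### B.4 Proof of Proposition 3.4

Use induction on $B$, with $q=q_{B-1}$, $r=r_B$, $k=\lceil rN\rceil$ and $y=k/N=r+O(1/N)$. Choose $m$ so that a restart achieves $q$ on all lengths at least $m$. For $B=0$, where $q=0$, any $m$ will do.

A shorter restart requires two records among the last $m$ positions. This has probability $O(N^{-2})$, since positions $s<t$ are both records with probability $1/(st)$. As in B.2, the success probability is therefore at least $P+q(1-y-P)-O(N^{-2})$.

Formula (4) holds for every $k<N$. With the trapezoid bound for the convex function $1/u$, it gives $P\ge y\ln\frac1y+\frac{1-y}{2N}$. The success probability is thus at least
$$g(y)+\frac{(1-q)(1-y)}{2N}-O(N^{-2}),\qquad g(y)=(1-q)\,y\ln\frac1y+q(1-y).$$
Since $g(r)=q_B$ and $g'(r)=0$, we have $g(y)=q_B+O(N^{-2})$. The positive term of order $1/N$ dominates for large $N$. ∎

## C Preemptive scheduling with B queried sizes

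### C.1 Proof of Theorem 4.1

In this proof the sizes are unsorted, independent and exponential with mean 1. Then $\mathsf{OPT}=\sum_ix_i+\sum_{i<j}\min\{x_i,x_j\}$ has mean $N(N+3)/4$.

Fix a time $t$ and a job $j$, and condition on the other sizes and on the algorithm's randomness. Run the algorithm as if $j$ never finished, stopping at time $t$ or when $j$ is queried. Let $s$ be the work given to $j$ in this run.

In the real run, $j$ finishes unqueried by time $t$ only if $x_j\le s$, and it receives at least $\min\{x_j,s\}$ work by that time. Moreover,
$$\mathbf P(x_j\le s)=1-e^{-s}=\mathbf E\min\{x_j,s\}.$$
Remove the conditioning and sum over $j$. The expected number of jobs that finish unqueried by time $t$ is at most the expected total work, hence at most $t$. So at least $N-B-t$ jobs are unfinished in expectation. Integrating over $t\in[0,N-B]$ gives an expected cost of at least $(N-B)^2/2$. Divide by $\mathbf E[\mathsf{OPT}]$. ∎

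### C.2 Proof of Lemma 4.2

At level $\ell$, RR has given $\min\{x_j,\ell\}$ work to each job $j$, and the time is the sum of these amounts. By construction, PAR has given the same work to each job outside $I$, and the same total work to $I$. (PAR can track the level online. It rises at speed $1/\#\{j:x_j>\ell\}$, the sizes in $I$ are known, and a job outside $I$ has $x_j>\ell$ exactly when it is unfinished.)

A job $i\notin I$ finishes at level $x_i$, that is, at time $C_i^*+(N-i)x_i$. A job $i\in I$ finishes when the work on $I$ reaches $\sum_{j\in I,\,j\le i}x_j$. The level at that moment satisfies (2), and it is at most $x_i$ because level $x_i$ already supplies this much work. Adding the work outside $I$ gives (3). ∎

### C.3 Proof of Theorem 4.3

In the last sum of (3), bound each term by $x_j$ if $j<i$ and by $x_i$ if $j>i$. Together with the case $i\notin I$, this gives
$$C_i(I)\le C_i^*+x_i\cdot\#\big\{j>i:\{i,j\}\not\subseteq I\big\}.$$
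A given pair lies in $I$ with probability $\beta=\frac{B(B-1)}{N(N-1)}$. Taking expectations, summing over $i$ and using (1),
$$\mathbf E[\mathsf{PAR}]\le\mathsf{OPT}+(1-\beta)\sum_i(N-i)x_i\le(2-\beta)\,\mathsf{OPT}.\qquad∎$$

### C.4 Proof of Theorem 4.4

Lemma 4.2 and (1) settle $B=0$ and $B=N$, so let $0<B<N$. Fix a job $i$ and a set $S\ni i$ of size $B+1$. Let $L$ be the largest of the levels $\ell_i(S\setminus\{j\})$ over $j\in S\setminus\{i\}$, attained at $j=h$. Then
$$\sum_{j\in S\setminus\{i\}}\min\{x_j,\ell_i(S\setminus\{j\})\}\ \le\ \sum_{j\in S\setminus\{h\}}\min\{x_j,L\}\ \le\ x_i+\sum_{j\in S,\,j<i}x_j.\tag{6}$$
The first inequality raises every level to $L$ and replaces the term of $h$ by $\min\{x_i,L\}=L$. The second follows from (2) for $I=S\setminus\{h\}$.

For $I\ni i$, equation (3) reads
$$C_i(I)-C_i^*=\sum_{j\notin I}\big(\min\{x_j,\ell_i(I)\}-x_j\mathbf 1_{j<i}\big).$$
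Sum over all $I\ni i$, and group the pairs $(I,j)$ by $S=I\cup\{j\}$. There are $\binom{N-1}B$ groups, and each contributes at most $x_i$ by (6). There are also $\binom{N-1}B$ sets $I\not\ni i$, each with $C_i(I)-C_i^*=(N-i)x_i$. Dividing the total by $\binom NB$ gives
$$\mathbf E[C_i(I)]\le C_i^*+\Big(1-\frac BN\Big)(N-i+1)x_i.$$
Sum over $i$ and apply (1). ∎
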